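# A Geodesic Horizon for Velocity Correlators in Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear, symmetrically coupled network driven by independent, identically distributed Ornstein–Uhlenbeck noises with short correlation time $\tau$, the velocity correlator of two agents at geodesic distance $q$ scales as $\tau^q$. We ask whether this law survives in the nonlinear dynamics. We consider Kuramoto oscillators near a fixed point with phase differences below $\pi/2$ on all edges, and let $\tau\to0$ at fixed noise amplitude. On every connected graph the exponent is $\min(q,4)$ for almost all couplings and fixed points. For identical oscillators in phase it is $\min(q,5)$ for almost all couplings. The proof rests on an exact formula for the correlator of convex networks. We also show that, at any fixed $\tau$, one weakly nonlinear link in a linear cubic lattice of dimension $d\ge3$ makes the correlator of mirror-image agents on its axis decay as $q^{-2d-4}$ instead of exponentially.

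> Velocity fluctuations can tell how many links separate two measured agents, even when all intermediate agents are hidden. This conclusion was reached by linearizing the dynamics. The signal from a distant pair is very small, however, and the neglected terms may exceed it. Here we split the nonlinear correlator into a part that follows shortest paths and a part that involves the whole network, and determine where the second takes over.

## I. Introduction

Ambient noise makes it possible to infer a coupling network without probing it. Position correlators do so when all agents are measured [1], and recent methods allow for some hidden agents in linear consensus dynamics [2]. Tyloo, Delabays and Jacquod [3] found that velocity correlators are particularly well suited to partial measurements. For linearized dynamics with Laplacian $\mathbb J$ and noise amplitude $\xi_0$, their result reads

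$$\langle\dot x_i\dot x_j\rangle=\xi_0^2\,[(I+\tau\mathbb J)^{-1}]_{ij}\sim\xi_0^2\,\tau^q\,|(\mathbb J^q)_{ij}| .\tag{1}$$

Two time series thus encode the geodesic distance $q$. In Ref. [3] the range of this method is limited by statistical errors. Would perfect statistics give access to every distance in the nonlinear network?

The same equations describe active Ornstein–Uhlenbeck particles, and the usual approximations in that field suggest a positive answer. Harmonic theories give exponentially decaying velocity correlations [4]. The unified colored noise approximation [5], extended to velocities by Marconi et al. [6], replaces $\mathbb J$ in Eq. (1) by the fluctuating Hessian and so keeps the exponent $q$. Formal expansions show that this approximation misses irreversible terms and that nonlocal terms may arise [7,8]. Long-range correlations are also familiar in other nonequilibrium models, including lattice gases [9], a gas with one driven bond [10] and extremely persistent active fluids [11].

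To our knowledge, it has not been determined whether, or at which order, velocity correlators in a nonlinear network lose their locality. We settle this by computing the error of the approximation of Ref. [6] exactly.

## II. Results

We first give an exact formula for the correlator and extract from it the largest distance for which Eq. (1) holds. We then turn to fixed $\tau$, and finally to a statistic that remains local. Proofs are in Appendix A.

### A. Nonlinear network dynamics.

On a connected graph with $n$ agents we consider the model of Ref. [3],

$$\dot x_i=\omega_i-\sum_ja_{ij}f(x_i-x_j)+\xi_i,\qquad\langle\xi_i(t)\xi_j(s)\rangle=\xi_0^2\,\delta_{ij}\,e^{-|t-s|/\tau}.\tag{2}$$

The noise is centered and Gaussian, $f$ is smooth and odd, and $a_{ij}=a_{ji}=a_e>0$ on each edge $e$. Let $b_e$ be the signed incidence vector of $e$. We assume a noise-free fixed point $x^*$ whose differences $\theta_e=b_e\cdot x^*$ satisfy $w_e:=a_ef'(\theta_e)>0$.

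From now on $x$ is the deviation from $x^*$, projected on the space $\mathbf 1^\perp$ orthogonal to uniform shifts. The full velocity vector is

$$v=-\nabla U(x)+\xi,\qquad U=\sum_eV_e(b_e\cdot x),\qquad V_e'(\theta)=a_e[f(\theta_e+\theta)-f(\theta_e)].$$

The Hessian $H(x)=\sum_eV_e''\,b_eb_e^\top$ equals $\mathbb J$ at $x=0$. The positive eigenvalues of $\mathbb J$ are $\lambda_\alpha$, with orthonormal modes $u_\alpha$.

We call the network *convex* if $\inf V_e''>0$ and all derivatives of $V_e$ of order at least two are bounded. Trajectories driven by the same noise then merge exponentially fast, so there is a unique stationary state. In that state we set $C_{ij}=\langle v_iv_j\rangle$.

For bounded $f$, such as the Kuramoto coupling $f=\sin$, the noise eventually causes escapes from the fixed point. We then start at $x^*$ and define $C_{ij}$ at any time in $[\tau^{-1},\tau^{-k}]$, with $k\ge1$ fixed. Up to errors smaller than every power of $\tau$, this is the stationary correlator of a convex network with the same $U$ near $0$ (Appendix A.2).

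### B. An exact formula for the velocity correlator.

Let $\Gamma(x)=I+\tau H(x)$. The approximate stationary density of Ref. [6] is

$$\pi(x,v)\propto(\det\Gamma)^{3/2}\exp\Big[-\frac1{\xi_0^2}\Big(\frac U\tau+\frac{|\nabla U|^2}2+\frac{v\cdot\Gamma v}2\Big)\Big].$$

Write $P_t\phi$ for the expectation of $\phi$ at time $t$ as a function of the initial $(x,v)$, and set $D_e=(\Gamma^{-1}b_e)\cdot\partial_v$.

**Theorem 1.** *For every convex network and all $\tau,\xi_0>0$,*

$$C_{ij}=\xi_0^2\big\langle(\Gamma^{-1})_{ij}\big\rangle_\pi+\frac{\xi_0^4\tau}2\sum_e\int_0^\infty\big\langle V_e'''\,D_e^3P_t(v_iv_j)\big\rangle_\pi\,dt.\tag{3}$$

The first term obeys the geodesic law, because $H(x)$ has the sparsity of the graph. In the second term, each nonlinear edge is a source whose effect is integrated over all times, and therefore reaches all agents.

### C. The geodesic horizon.

Set $p=4$ if all $V_e'''(0)$ vanish, as they do for $x^*=0$, and $p=3$ otherwise. The corresponding coupling between modes is

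$$K_{\alpha_1\dots\alpha_p}=\sum_eV_e^{(p)}(0)\prod_{k=1}^p b_e\cdot u_{\alpha_k}.$$

For an ordered $(p-1)$-tuple $\gamma$ of modes, let $\Lambda_\gamma=\sum_k\lambda_{\gamma_k}$. With $M_{\alpha\beta}=u_{\alpha,i}u_{\beta,j}+u_{\alpha,j}u_{\beta,i}$, define

$$N_{ij}=\frac12\sum_{\alpha,\beta,\gamma}\sigma_{\alpha\gamma}\,\frac{M_{\alpha\beta}\,\lambda_\alpha^2\,K_{\alpha\gamma}K_{\beta\gamma}}{(\lambda_\alpha+\lambda_\beta)(\lambda_\alpha+\Lambda_\gamma)},\tag{4}$$

where $\sigma_{\alpha\gamma}=3$ for $p=3$, and $\sigma_{\alpha\gamma}=\lambda_\alpha^{-1}+\sum_k\lambda_{\gamma_k}^{-1}$ for $p=4$.

**Theorem 2.** *Fix $\xi_0>0$ and a network as in Sec. II A that is convex or has bounded $f$. For agents at distance $q\ge1$, as $\tau\to0$,*

$$C_{ij}=\xi_0^2\,\tau^q\big[|(\mathbb J^q)_{ij}|+o(1)\big]+\xi_0^{2p-2}\,\tau^{p+1}\big[N_{ij}+o(1)\big].\tag{5}$$

Equation (1) is thus correct to leading order for $q\le3$, and for $q\le4$ when $p=4$. The next theorem shows that generically the exponent stops growing one step later, whatever the graph.

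**Theorem 3.** *Let $f$ be odd, bounded and real-analytic, with $f'>0$ on $(-\theta_0,\theta_0)$ and $f'''(0)\ne0$. This includes $f=\sin$ with $\theta_0=\pi/2$. Fix a connected graph and $\xi_0>0$.*

*(a) For Lebesgue-almost all $(a,x^*)$ with $a_e>0$ and $|\theta_e|<\theta_0$, with $\omega$ chosen to make $x^*$ a fixed point, $\tau^{-\min(q,4)}C_{ij}$ has a finite nonzero limit as $\tau\to0$ for every pair $i\neq j$.*

*(b) For $\omega=0$, $x^*=0$ and almost all $a$, the same holds for $\tau^{-\min(q,5)}C_{ij}$.*

In case (a), an observer who reads distances from exponents therefore places all remote pairs at distance four.

The coefficient (4) is explicit for a twisted state on a uniform ring, where all $V_e'''(0)$ equal some $\kappa$. The modes are plane waves, and the common weight $w_e$ drops out. Put $s=|\sin(k/2)|$ and $\lambda_k=4s^2$. As $n\to\infty$ at fixed $\kappa$, the spatial Fourier transform of $N$ tends to

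$$\frac32\kappa^2\lambda_k^2\int_0^{2\pi}\frac{dl}{2\pi}\frac{\lambda_l\lambda_{k+l}}{\lambda_k+\lambda_l+\lambda_{k+l}}=24\kappa^2s^4\,\frac{1-3s^2+4s^3/\sqrt{3+s^2}}{1-s^2}.$$

Indeed, shifting $l$ by $k/2$ turns the integrand into $(c-\cos l)^2/(2-c^2-c\cos l)$, with $c=\cos(k/2)$. The only singularity is at $k=0$, with leading singular term $\frac{\sqrt3}4\kappa^2|k|^7$. Hence $N_{ij}\sim(1260\sqrt3/\pi)\,\kappa^2q^{-8}$ at large $q$.

### D. Algebraic correlations from one nonlinear link.

Locality can also fail at fixed $\tau$. Consider $\mathbb Z^d$ with $\omega=0$ and unit linear couplings, except on the edge $\{0,e_1\}$, whose force is $\theta+\epsilon g(\theta)$. Here $g\not\equiv0$ is odd, smooth and bounded, with bounded derivatives. Let $i=(r+1)e_1$ and $j=-re_1$, so that $q=2r+1$.

**Theorem 4.** *Let $d\ge3$ and $\tau,\xi_0>0$. There is $\epsilon_0>0$ such that, for each $0<|\epsilon|<\epsilon_0$, the stationary state constructed in Appendix A.4 satisfies*

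$$\lim_{r\to\infty}q^{2d+4}\,C_{ij}\in(0,\infty).$$

At $\epsilon=0$ the same correlator decays exponentially. One nonlinear link, of either sign, thus makes its decay length infinite.

### E. Distances beyond the horizon.

Most of the geodesic information survives in the cusp of the lagged correlator $c_{ij}(t)=\frac12\langle v_i(t)v_j(0)+v_j(t)v_i(0)\rangle$.

**Proposition 5.** *In a convex network, let $m=\lceil q/2\rceil$. For all $\tau,\xi_0>0$, the right derivatives of $c_{ij}$ at $0$ of odd order below $2m+1$ vanish. As $\tau\to0$ at fixed $\xi_0$,*

$$c_{ij}^{(2m+1)}(0^+)=-\xi_0^2\tau^{-1}\big[(\mathbb J^{2m})_{ij}+O(\sqrt\tau)\big].$$

The entry $(\mathbb J^{2m})_{ij}$ is positive for even $q$. For odd $q$ it is a nonzero polynomial in the weights, as one sees by keeping a single geodesic. For almost all weights and small enough $\tau$, the order of the cusp therefore gives every distance to within one.

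## III. Discussion

Nonlinearity limits the range of geodesic inference in a way that longer recordings cannot remove. At fixed noise amplitude, (i) the linear prediction is asymptotically exact up to distance three, or four for identical oscillators in phase, and (ii) generically the exponent saturates one step later. Linearization corresponds to taking $\xi_0\to0$ first, so the two limits do not commute.

Ref. [3] reports a practical range of three to four, caused by statistical errors. We do not claim that the horizon explains that observation, since the nonlocal term is small at weak noise.

Our results have several limits. The error terms in Eq. (5) are not uniform in the network, and Theorem 3 allows exceptional parameters. Measuring the cusp requires a time resolution finer than $\tau$. Finally, the decay law at fixed $\tau$ in a lattice where every link is nonlinear remains open.

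## Appendix A. Methods

### 1. The exact formula.

Differentiating $v=-\nabla U+\xi$ shows that $(x,v)$ has generator

$$\mathcal A=\mathcal T+\tau^{-1}(\xi_0^2\Delta_v-\Gamma v\cdot\partial_v),\qquad\mathcal T=v\cdot\nabla-\tau^{-1}\nabla U\cdot\partial_v .$$

Under $\pi$ and given $x$, the velocity is centered Gaussian with covariance $\xi_0^2\Gamma^{-1}$. The second part of $\mathcal A$ preserves this law.

The vector field $\mathcal T$ is divergence-free. In $\mathcal T\log\pi$ the terms containing $\nabla U$ cancel, which leaves

$$\mathcal T\log\pi=-\frac\tau{2\xi_0^2}\sum_eV_e'''\Big[(b_e\cdot v)^3-3\xi_0^2(b_e\cdot\Gamma^{-1}b_e)(b_e\cdot v)\Big].$$

The bracket is the third Hermite polynomial of $b_e\cdot v$ for the conditional Gaussian. Its small-$\tau$ form appears in Refs. [7,8]. We integrate by parts once along $\mathcal T$ and three times in $v$. For smooth $\Psi$ with polynomially bounded derivatives, this gives

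$$\langle\mathcal A\Psi\rangle_\pi=\frac{\xi_0^4\tau}2\sum_e\langle V_e'''D_e^3\Psi\rangle_\pi .$$

The function $\Psi=P_t(v_iv_j)$ is admissible, since in the variables $(x,\xi)$ the noise is additive and the drift has bounded derivatives. For this choice the left side is $\frac d{dt}\langle P_t(v_iv_j)\rangle_\pi$. By contraction, $\langle P_t(v_iv_j)\rangle_\pi\to C_{ij}$, so integrating over $t$ proves Theorem 1. ∎

Correcting a reference ensemble by a time integral of its defect is an idea going back to McLennan [12].

### 2. Short correlation times.

Assume first that the network is convex, and define

$$\Phi_e(x_0)=\tau^{-3}\int_0^\infty\big\langle D_e^3P_t(v_iv_j)\,\big|\,x_0\big\rangle_\pi\,dt,\qquad\psi(x_0)=\int_0^\infty\dot X_i\dot X_j\,dt,$$

where $\dot X=-\nabla U(X)$ and $X(0)=x_0$. By contraction, $\psi$ is smooth with polynomially bounded derivatives. We claim that $\Phi_e=O(1)$ and that

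$$\Phi_e=(b_e\cdot\nabla)^3\psi+O(\tau)\qquad\text{if }q\ge3.\tag{A1}$$

The constants may grow polynomially with $|x_0|$. Below, $\lambda>0$ is a decay rate independent of $\tau$, which may decrease from line to line.

*Variational equations.* The derivative $D_e$ varies $\xi(t)$ in the direction $\tilde be^{-t/\tau}$, where $\tilde b=\Gamma(x_0)^{-1}b_e=b_e+O(\tau)$ lies in $\mathbf 1^\perp$. Write $\tau^kY_k$ for the $k$th variation of $x(t)$. Then $Y_k(0)=0$ and

$$\begin{aligned}\dot Y_1&=-HY_1+\tau^{-1}e^{-t/\tau}\tilde b,\\ \dot Y_2&=-HY_2-\nabla^3U[Y_1,Y_1],\\ \dot Y_3&=-HY_3-3\nabla^3U[Y_1,Y_2]-\nabla^4U[Y_1,Y_1,Y_1].\end{aligned}\tag{A2}$$

Convexity gives $Y_k=O(e^{-\lambda t})$ for every noise path. By the product rule, $\Phi_e$ is the conditional mean of

$$\int_0^\infty\big[v_i\dot Y_{3,j}+3\dot Y_{1,i}\dot Y_{2,j}+(i\leftrightarrow j)\big]dt.\tag{A3}$$

*Removing the noise.* Given $x_0$, the process $\xi$ is Gaussian, with

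$$\langle\xi(t)\rangle=O(e^{-t/\tau}),\qquad\langle\xi_k(t)\xi_l(t')\rangle=O(e^{-|t-t'|/\tau}).\tag{A4}$$

In particular, $\int_{t'}^t\xi=O(\sqrt{\tau(t-t')})$ in every $L^r$.

Replace $\xi$ by $s\xi$, with $0\le s\le1$, in the equation for $x$. Then $\partial_sx(t)=\int_0^tR(t,t')\xi(t')dt'$, where $R$ is the propagator of $-H$ on $\mathbf 1^\perp$. Both $R$ and $\partial_{t'}R$ are $O(e^{-\lambda(t-t')})$ for every noise path. An integration by parts therefore gives $\partial_sx=O(\sqrt\tau)$ in $L^r$, uniformly in $s$ and $t$. Differentiating the equations for $x$ and $Y_k$ then gives, in $L^r$,

$$\partial_s^lx=O(\tau^{l/2}),\qquad\partial_s^lY_k=O(\tau^{l/2}e^{-\lambda t}),\qquad l=1,2.\tag{A5}$$

The integrand of (A3) has the form $G_0+\xi\cdot G_1+\tau^{-1}e^{-t/\tau}G_2$. Each $G$ is a polynomial in the $Y_k$ without constant term, with coefficients smooth in $x$. Expand each $G$ to first order about $s=0$.

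By (A5), the remainders contribute $O(\tau)$ to (A3). The first-order terms are integrals of $\xi$ against kernels that depend only on $x_0$ and are $O(e^{-\lambda t})$. By (A4), their means and their correlations with $\xi(t)$ are $O(\tau e^{-\lambda t})$. The term $\langle\xi\rangle\cdot G_1|_{s=0}$ also integrates to $O(\tau)$. Up to $O(\tau)$, we may thus evaluate (A3) with $x=X$ and $v=\dot X$.

*Removing the pulse.* Let $y_k=(b_e\cdot\nabla_{x_0})^kX$. These solve (A2) without the forcing term in $\tilde b$, with $y_1(0)=b_e$. Variation of constants gives

$$Y_1-y_1=O(e^{-t/\tau}+\tau e^{-\lambda t}),\qquad Y_k-y_k=O(\tau e^{-\lambda t})\quad(k=2,3).$$

So (A3) equals $(b_e\cdot\nabla)^3\psi+O(\tau)$ plus the bounded term

$$3\tilde b_i\int_0^\infty\tau^{-1}e^{-t/\tau}\,\dot Y_{2,j}\,dt+(i\leftrightarrow j).$$

The first summand is $O(\tau)$ unless $i\in e$. If $i\in e$ and $q\ge3$, then $e$ contains neither $j$ nor a neighbor of $j$, so $Y_1=O(t+\tau)$ at those agents. Since $Y_2=O(t)$, we get $\dot Y_{2,j}=O(t+\tau)$, and the summand is again $O(\tau)$. The other summand is symmetric, which proves (A1).

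*The coefficient.* The function $\psi$ solves $\nabla U\cdot\nabla\psi=\partial_iU\,\partial_jU$. We solve this degree by degree in mode coordinates, writing $x_\gamma=\prod_kx_{\gamma_k}$. The result is $\psi=\psi_2+\psi_p+O(|x|^{p+1})$, with

$$\psi_2=\frac12\sum_{\alpha,\beta}\frac{M_{\alpha\beta}\lambda_\alpha\lambda_\beta}{\lambda_\alpha+\lambda_\beta}x_\alpha x_\beta,\qquad\psi_p=\frac1{(p-1)!}\sum_{\alpha,\beta,\gamma}\frac{M_{\alpha\beta}\lambda_\alpha^2K_{\beta\gamma}\,x_\alpha x_\gamma}{(\lambda_\alpha+\lambda_\beta)(\lambda_\alpha+\Lambda_\gamma)}.$$

By Laplace's method, $x/\sqrt\tau$ converges under $\pi$, with all moments, to a centered Gaussian on $\mathbf 1^\perp$ with covariance $\xi_0^2\mathbb J^{-1}$. The second term of (3) is $\frac12\xi_0^4\tau^4\sum_e\langle V_e'''\Phi_e\rangle_\pi$.

For $q\ge3$ and $p=3$, the sum tends to $\sum_eV_e'''(0)(b_e\cdot\nabla)^3\psi_3=2N_{ij}$. For $q\ge3$ and $p=4$, both $V_e'''$ and $(b_e\cdot\nabla)^3\psi$ vanish at $0$. The error in (A1) then contributes $O(\tau^{3/2})$, and the sum is

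$$\xi_0^2\tau\sum_eV_e^{(4)}(0)\,(b_e\cdot\nabla)^3(\mathbb J^{-1}b_e\cdot\nabla)\psi_4+o(\tau)=2\xi_0^2\tau N_{ij}+o(\tau).$$

For $q\le2$ the bound $\Phi_e=O(1)$ suffices. Finally, $(\Gamma^{-1})_{ij}=(-\tau)^q(H^q)_{ij}+O(\tau^{q+1})$ uniformly in $x$, which gives the first term of (5).

*Bounded $f$.* Modify each $V_e''$ outside a small neighborhood of $0$ to make the network convex, and start it at $x=0$. By (A5), $x(t)=O(\sqrt\tau)$ and $v(t)=O(1)$ in every $L^r$, uniformly in $t$. The same bound on $x$ then holds for its supremum over any interval of length $\tau$.

By a union bound, the probability of leaving the neighborhood before time $\tau^{-k}$ is $O(\tau^{r/2-k-1})$ for every $r$. Until that exit the two networks coincide, and in both the velocities have bounded moments. After time $\tau^{-1}$, the convex network is within $O(e^{-\lambda/\tau})$ of its stationary solution. The two correlators therefore agree to all orders in $\tau$, which completes the proof of Theorem 2. ∎

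### 3. Generic saturation.

Take $p=3$ in case (a) and $p=4$ in case (b). The coefficient $N_{ij}$ is obtained by inverting $\mathbb J$ on $\mathbf 1^\perp$ and $\mathbb Jx\cdot\nabla$ on homogeneous polynomials. It is therefore analytic in the parameters as long as $\mathbb J$ is positive definite on $\mathbf 1^\perp$, even if some weights vanish.

The parameter sets are convex. It thus suffices to show, for each pair, that the leading coefficient in (5) is not identically zero. For $q\le p$ it is positive. For $q=p+1$ its two parts are homogeneous in $a$ of different degrees, $p+1$ and $5-p$, and the first is positive. For $q>p+1$ we must show that $N_{ij}\not\equiv0$.

In case (a), choose $x_i^*=x_j^*=\theta\in(0,\theta_0)$ with $f''(\theta)\ne0$, and all other $x_k^*=0$. In case (b), set $\theta=0$. In both cases let $\kappa=f^{(p)}(\theta)/f'(\theta)\ne0$.

*Reduction to a path.* Keep only a spanning tree containing a geodesic from $i$ to $j$, with weights $w_e\le1$. Summing the eigenvalue equation over one side of an edge gives $w_e|b_e\cdot u_\alpha|\le\sqrt n\,\lambda_\alpha$. Since $V_e^{(p)}(0)=O(w_e)$,

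$$K_{\alpha_1\dots\alpha_p}=O\big(\min_k\lambda_{\alpha_k}\big).\tag{A6}$$

Write each term of (4) as

$$\frac12\big[\sigma_{\alpha\gamma}K_{\alpha\gamma}\big]\Big[M_{\alpha\beta}K_{\beta\gamma}\,\frac{\lambda_\alpha}{\lambda_\alpha+\lambda_\beta}\,\frac{\lambda_\alpha}{\lambda_\alpha+\Lambda_\gamma}\Big].\tag{A7}$$

By (A6), the first bracket is bounded, and the second is at most a constant times the smallest eigenvalue involved. Now let the weights off the geodesic tend to zero. Terms involving an eigenvalue that tends to zero disappear. The other modes converge to those of the path, whose eigenvalues are simple. Hence $N_{ij}$ tends to its value on the path alone.

*Two slow modes.* Give the two end edges weight $\delta\to0$ and the others weight $1$. Orient the end edges toward $i$ and $j$. By degenerate perturbation theory there are two slow modes, odd and even under reflection. With $\mu=(q+1)/(q-1)>1$, their eigenvalues are asymptotic to $\delta$ and $\mu\delta$, and

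$$u_-\to\frac{(1,0,\dots,0,-1)}{\sqrt2},\qquad u_+\to\frac{(1,1-\mu,\dots,1-\mu,1)}{\sqrt{2\mu}}.$$

The remaining, fast, modes have eigenvalues of order one and components $O(\delta)$ at $i$ and $j$. If any index in (A7) is fast, the second bracket is $O(\delta^2)$:

- If $\alpha$ and $\beta$ are fast, then $M=O(\delta^2)$.
- If $\alpha$ is fast and $\beta$ slow, then $M$ and $K_{\beta\gamma}$ are $O(\delta)$.
- If $\alpha$ is slow and $\beta$ fast, then $M$ and the first ratio are $O(\delta)$.
- If both are slow, then $K_{\beta\gamma}$ and the second ratio are $O(\delta)$.

For $p=3$ the first bracket is moreover $O(\delta)$, because only the end edges have $V_e'''(0)\ne0$.

Among the purely slow terms, parity forces $\alpha=\beta$, and $\lambda_\pm u_{\pm,i}u_{\pm,j}\sim\pm\delta/2$. Only the end edges contribute to $K$ at leading order. The nonzero limits of $K/(\kappa\delta)$ are

$$K_{--+}:\ \sqrt{\mu/2},\qquad K_{+++}:\ \sqrt{\mu^3/2},$$

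$$K_{----}:\ \tfrac12,\qquad K_{--++}:\ \tfrac\mu2,\qquad K_{++++}:\ \tfrac{\mu^2}2 .$$

Substitution in (4) gives

$$\frac{N_{ij}}{\kappa^2\delta^2}\to\frac34\Big[\frac{\mu^2}6+\frac{\mu/2}{2+\mu}-\frac{\mu}{2+\mu}\Big]=\frac{\mu(\mu-1)(\mu+3)}{8(\mu+2)}\qquad(p=3),$$

$$\frac{N_{ij}}{\kappa^2\delta}\to\frac{\mu^2+3\mu}{16}-\frac{1+3\mu}{16}=\frac{\mu^2-1}{16}\qquad(p=4).$$

Both limits are positive, which proves Theorem 3. ∎

### 4. One nonlinear link.

*Stationary state.* Let $\mathbb J$ be the lattice Laplacian, $b=\delta_{e_1}-\delta_0$ and $T=\xi_0^2\tau$. Write

$$\chi(t)=b\cdot e^{-\mathbb Jt}b=\int e^{-\lambda t}\,\nu(d\lambda),\qquad t\ge0,$$

where $\nu$ is the spectral measure of $b$. Since $d\ge3$, we have $\int_0^\infty t\chi\,dt=\int\lambda^{-2}d\nu<\infty$.

Let $x^0(t)=\int_0^\infty e^{-\mathbb Js}\xi(t-s)ds$ and $\theta^0=b\cdot x^0$. For small $\epsilon$, the equation $\theta=\theta^0-\epsilon\chi*g(\theta)$ has a unique solution by contraction, and $\theta-\theta^0=O(\epsilon)$ uniformly. With $\eta=g(\theta)$, the stationary state is

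$$x=x^0-\epsilon\,(e^{-\mathbb Jt}b)*\eta .$$

The process $\eta$ is centered because $g$ is odd.

For $t\ge0$, the covariance of $\theta^0$ is

$$c(t)=T\int\frac{\lambda^{-1}e^{-\lambda t}-\tau e^{-t/\tau}}{1-\lambda^2\tau^2}\,\nu(d\lambda),$$

understood by continuity at $\lambda\tau=1$. It is positive, strictly decreasing and integrable.

The derivative of $\eta(t)$ with respect to the past of $\theta^0$ is given by a Neumann series. It is dominated by the deterministic measure $\bar A=\sum_{k\ge0}|\epsilon|^k\|g'\|_\infty^{k+1}\chi^{*k}$, which has a finite first moment. Its mean $A(ds)$ satisfies

$$\int s\,A(ds)=-\epsilon\int_0^\infty s\,\chi(s)\big\langle g'(\theta^0(s))\,g'(\theta^0(0))\big\rangle ds+O(\epsilon^2).\tag{A8}$$

We use two standard Gaussian facts. Integration by parts gives $\langle\eta(t)Z\rangle=\int A(ds)\langle\theta^0(t-s)Z\rangle$ for any linear functional $Z$ of $\xi$. The covariance interpolation formula [13] gives

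$$|\langle\eta(t)\eta(0)\rangle|\le\iint c(|t-s+s'|)\,\bar A(ds)\bar A(ds').$$

This majorant is integrable in $t$, uniformly for small $\epsilon$.

*Spectral formula.* Let $h(t)=(e^{-\mathbb Jt}b)_i$. By reflection, the component at $j$ is $-h$. We use hats for Fourier transforms with kernel $e^{-\mathrm i\Omega t}$, and write $S=2T/(1+\tau^2\Omega^2)$ and $S_\eta$ for the spectra of the noise and of $\eta$.

The cross-spectrum of $\theta^0$ with $x_i^0$ is $S[(\Omega^2+\mathbb J^2)^{-1}b]_i=-S\,\mathrm{Im}\,\hat h/\Omega$, and it has the opposite sign for $x_j^0$. Replacing $\theta^0$ by $\eta$ multiplies it by $\hat A$. Expanding the cross-spectrum of $x_i$ and $x_j$ gives

$$C_{ij}=\xi_0^2[(I+\tau\mathbb J)^{-1}]_{ij}-\epsilon\int\frac{d\Omega}{2\pi}\,\Omega S\,\mathrm{Im}(\hat h^2\hat A)-\int\frac{d\Omega}{2\pi}\,\Omega^2|\hat h|^2\,\Theta,\tag{A9}$$

where $\Theta=\epsilon^2S_\eta-\epsilon S\,\mathrm{Im}\hat A/\Omega$. The function $\Theta$ is bounded, continuous and independent of $r$.

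The first term of (A9) decays exponentially in $r$. By causality, the second equals $\epsilon\xi_0^2\tau^{-1}(\hat h^2\hat A)(-\mathrm i/\tau)$. It also decays exponentially, because $\hat h(-\mathrm i/\tau)=\tau[(I+\tau\mathbb J)^{-1}b]_i$.

*The sign of $\Theta(0)$.* Let $\varphi(z)=\langle g(Z)g(Z')\rangle$ for centered Gaussians with variance $c(0)$ and covariance $z$. Then $\varphi'(z)=\langle g'(Z)g'(Z')\rangle$. The Hermite expansion of $g$ shows that $\varphi$ is a power series with nonnegative coefficients. Since $g$ is not affine, $\varphi'$ is strictly increasing on $[0,c(0)]$.

By (A8), dominated convergence and an integration by parts,

$$\lim_{\epsilon\to0}\frac{\Theta(0)}{\epsilon^2}=2\int_0^\infty[\varphi(c)-Tt\chi\,\varphi'(c)]\,dt=-2\int_0^\infty t\,(\dot c+T\chi)\,\varphi'(c)\,dt .$$

Now $\dot c+T\chi=T\int\rho_\lambda\,\nu(d\lambda)$, with

$$\rho_\lambda(t)=\frac{e^{-t/\tau}-\lambda^2\tau^2e^{-\lambda t}}{1-\lambda^2\tau^2}.$$

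Each $\rho_\lambda$ starts at $1$, changes sign exactly once, and has $\int_0^\infty t\rho_\lambda\,dt=0$. As $\varphi'(c(t))$ is strictly decreasing, $\int_0^\infty t\rho_\lambda\varphi'(c)\,dt>0$. Hence $\Theta(0)<0$ for all small $\epsilon\ne0$.

*Large distances.* With $\lambda(k)=2\sum_l(1-\cos k_l)$,

$$h^{(m)}(t)=\int_{[-\pi,\pi]^d}\frac{dk}{(2\pi)^d}\,(-\lambda(k))^m(1-e^{\mathrm ik_1})\,e^{\mathrm irk_1-t\lambda(k)}.$$

Shifting $k_1$ by $\mathrm i(1+t)^{-1/2}$ bounds this by a constant times $(1+t)^{-(d+1+2m)/2}e^{-r/\sqrt{1+t}}$, which is $O((r+\sqrt t)^{-d-1-2m})$. Rescaling $k$ by $1/r$ gives, for $s>0$,

$$r^{d+1+2m}h^{(m)}(r^2s)\to\frac{d^m}{ds^m}\,\frac{e^{-1/(4s)}}{2s(4\pi s)^{d/2}} .$$

By dominated convergence, $\int\dot h^2dt\sim Br^{-2d-4}$ with $B>0$, while $\int\ddot h^2dt=O(r^{-2d-8})$.

For $r\ge2$ we have $h(0)=\dot h(0)=0$. By Plancherel's theorem, the measure $\Omega^2|\hat h|^2d\Omega/2\pi$ then has mass $\int\dot h^2dt$ and normalized second moment $O(r^{-4})$, so it concentrates at $\Omega=0$. Equation (A9) gives $C_{ij}\sim-\Theta(0)Br^{-2d-4}$, which proves Theorem 4. ∎

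### 5. The cusp.

Stationarity gives $\langle\phi\mathcal A\tilde\phi+\tilde\phi\mathcal A\phi\rangle=-2\xi_0^2\tau^{-1}\langle\partial_v\phi\cdot\partial_v\tilde\phi\rangle$. Take $\phi=\mathcal A^av_i$ and $\tilde\phi=\mathcal A^bv_j$, and sum over $a+b=2k$ with signs $(-1)^a$. The left side telescopes, so that

$$c_{ij}^{(2k+1)}(0^+)=-\frac{\xi_0^2}\tau\sum_{a+b=2k}\sum_l(-1)^a\langle B^a_{il}B^b_{jl}\rangle,\qquad B^a_{il}=\partial_{v_l}\mathcal A^av_i .\tag{A10}$$

The matrix $B^a$ is the $a$th time derivative at $0$ of the mean of $\partial v(t)/\partial v(0)=\dot Q$, where

$$\dot Q=-H(x(t))\,Q+e^{-t/\tau}I,\qquad Q(0)=0 .$$

If $H$ is frozen at its initial value, then $\sum_aB^az^a=(I+zH)^{-1}(1+z/\tau)^{-1}$.

In the iterated-integral expansion of $\dot Q$, the term with $r$ factors $H$ is $O(t^r)$. Its $(i,l)$ entry vanishes if $r$ is below the distance $q_{il}$. Insert $H(x(s))=H+s\,v\cdot\nabla H+o(s)$. This shows that $B^a_{il}$ vanishes for $a<q_{il}$ and equals its frozen value $[(-H)^a]_{il}$ for $a=q_{il}$. For $a=q_{il}+1$ it differs from its frozen value by a term $v\cdot\zeta(x)$, with $\zeta$ bounded, Lipschitz and independent of $\tau$.

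By the triangle inequality, (A10) vanishes for $2k<q$. For $k=m$, every nonzero term has $(a-q_{il})+(b-q_{jl})\le1$. The frozen terms add up to the $z^{2m}$ coefficient of

$$[(I-z^2H^2)^{-1}]_{ij}\,(1-z^2/\tau^2)^{-1},$$

which is $(H^{2m})_{ij}$. The double sum in (A10) is therefore $\langle(H^{2m})_{ij}+v\cdot\tilde\zeta(x)\rangle$, with $\tilde\zeta$ of the same type as $\zeta$. Since $\langle v\rangle=0$, and $x=O(\sqrt\tau)$ in $L^2$ by (A5), Proposition 5 follows. ∎
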